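# Conditioning of multiscale kernel systems and samplets across levels

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine the condition number of the block triangular system underlying multiscale interpolation with Matérn kernels. After normalization by its diagonal blocks, it is less than $(4L+2)/\pi$ for $L$ levels, for arbitrary data sites, any non-increasing lengthscales and every dimension. If the sites are separated at the lengthscale of their level, the condition number of the diagonally scaled system is equivalent to a Carleson packing constant. For quasi-uniform sites in a domain, with lengthscales proportional to geometrically decreasing fill-distances, it therefore grows like $L$, contrary to a claim in the literature. No symmetric level-wise change of basis avoids this. We remove the growth for such hierarchies by samplets that couple two levels. Consider a Sobolev scaling of order $s\ge0$, with $s$ below the kernel's Sobolev order and the number of vanishing moments. Then the transformed system is uniformly well conditioned if and only if $s$ is below the convergence order of the method, which is positive for every refinement ratio and overlap parameter. For $s>0$ in this range and $N$ sites on the finest level in a domain, the system can be compressed to $\mathcal O(N)$ entries while retaining convergence of order $s$.

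## 1. Introduction

Interpolation by a radial basis function of fixed lengthscale converges as the data sites become dense, but its linear systems become ill conditioned. Coupling the lengthscale to the fill-distance repairs the conditioning and destroys the convergence. The multiscale method [3, 12, 15] addresses this trade-off by interpolating residuals on finer and finer point sets with narrower and narrower kernels. The basic convergence theorem is due to Wendland [15]. It applies if the refinement ratio is small and the overlap of the kernels is large. Its contraction factor has recently been improved in [10], and nodal representations of the method are studied in [5].

All coefficients of the method solve one block lower triangular system. Lot and Rieger [11] use this system for parallelization and thresholding, and give a formula for its inverse. Avesani, Kempf, Multerer and Wendland [1] consider it for the globally supported Matérn kernels. They compress each block by samplets [7], which are localized signed measures with vanishing moments, and obtain $\mathcal O(N\log^2N)$ entries at a fixed compression accuracy. The diagonal blocks are uniformly well conditioned [1, Theorem 3.1]. The propagation of errors through the levels, however, is governed by the entire system. In [1, Corollary 3.2], it is asserted without proof that the entire system is uniformly well conditioned after diagonal scaling, and the consistency analysis in [1] rests on this assertion. For single-scale kernel matrices on regular grids, well conditioned systems of linear size have been obtained by interpolets [8].

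In this article, we settle the conditioning of the entire system. We first prove a sharp bound that needs no assumption on the data sites (Theorem 3.2). For separated sites, we then identify the condition number up to constants (Theorem 3.3). In the setting of [1], it is of exact order $L$. Hence the assertion above is false, and so is the consistency estimate in the Frobenius norm derived from it. Theorem 4.1 is a replacement with explicit constants.

The growth occurs because every level can represent the same smooth function. It cannot be removed by applying samplet transforms to each level separately. We therefore let the vanishing moments act across levels. Our main result, Theorem 6.1, characterizes the Sobolev scalings in which the resulting square system is uniformly well conditioned. For quasi-uniform hierarchies with geometric refinement, it covers the scaling of [1] on every bounded set and for all refinement ratios and overlap parameters. It also yields a characterization of Sobolev norms by the residual corrections and a compression to linear size whose error decays with the level.

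Several of our tools have predecessors. For a single kernel, the energy identity in Section 3 is the classical one for successive subspace corrections, cp. [16], and the Pythagorean argument for multilevel interpolation appears in [12]. The dilation of nilpotent contractions is from [6]. Predicting one level from another follows Harten [9], and a related contraction argument for polynomial reproduction is used in [4]. Level-dependent compression goes back to wavelet methods, see [2].

The article is structured as follows. Section 2 recalls the multiscale method, and Section 3 determines the condition number. Section 4 treats perturbations of the system. Section 5 introduces samplets across levels, and Section 6 analyzes and compresses the transformed system. Section 7 concludes.

We write $C,c>0$ for constants that are independent of the levels, their number and the data. They may depend on the dimension, the kernel and the parameters in the assumptions in force. The notation $A\sim B$ means $cA\le B\le CA$. All balls $B(x,\rho)$ are closed.

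## 2. The multiscale method

Let $\Omega\subset\mathbb R^d$ be a bounded set. Let $X_1,\dots,X_L\subset\Omega$ be non-empty finite sets, not necessarily nested, with cardinalities $N_\ell$, and let $\delta_1\ge\dots\ge\delta_L>0$. For $\theta>d/2$, the *Matérn kernel* $\Phi$ is given by
$$\widehat\Phi(\omega)=\int\Phi(x)e^{-i\omega\cdot x}\,dx=(1+\|\omega\|_2^2)^{-\theta}.$$
It satisfies $0<\Phi(x)\le Ce^{-\|x\|_2/2}$. The scaled kernel $\Phi_\ell:=\delta_\ell^{-d}\Phi(\cdot/\delta_\ell)$ is the reproducing kernel of $H^\theta(\mathbb R^d)$ with the norm
$$\|F\|_\ell^2:=(2\pi)^{-d}\int|\widehat F(\omega)|^2(1+\delta_\ell^2\|\omega\|_2^2)^\theta\,d\omega .$$
These norms are ordered according to
$$\|F\|_{L^2(\mathbb R^d)}\le\|F\|_{\ell+1}\le\|F\|_\ell. \tag{2.1}$$
By $\|F\|_{\ell,\Omega}$ we denote the minimum of $\|\widetilde F\|_\ell$ over all $\widetilde F$ that agree with $F$ on $\Omega$. This is the native space norm of the kernel restricted to $\Omega$, and it also decreases with $\ell$.

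Let $I_\ell$ be the interpolation at $X_\ell$ from the space $\mathcal S_\ell:=\operatorname{span}\{\Phi_\ell(\cdot-x):x\in X_\ell\}$, and set $E_\ell:=\mathrm{id}-I_\ell$. Both are orthogonal projections with respect to $\|\cdot\|_\ell$ and to $\|\cdot\|_{\ell,\Omega}$. The two norms coincide on $\mathcal S_\ell$, see [14, Chapter 10].

The *multiscale system* is
$$\mathcal K\mathbf c=\mathbf r,\qquad \mathbf K_{\ell,k}:=\begin{cases}[\Phi_k(x-y)]_{x\in X_\ell,\,y\in X_k},&k\le\ell,\\ \mathbf 0,&k>\ell.\end{cases} \tag{2.2}$$
To any vector $\mathbf c=(\mathbf c_1,\dots,\mathbf c_L)$ we associate the functions
$$w_\ell:=\sum_{x\in X_\ell}c_{\ell,x}\Phi_\ell(\cdot-x),\qquad u_\ell:=w_1+\dots+w_\ell,\qquad u_0:=0,$$
so that $(\mathcal K\mathbf c)_\ell=u_\ell|_{X_\ell}$. If $\mathbf r_\ell=f|_{X_\ell}$ for all $\ell$, then $w_\ell=I_\ell(f-u_{\ell-1})$ are the residual corrections and $f-u_\ell=E_\ell\cdots E_1f$. The diagonally scaled matrix of [1] is
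$$\mathcal K_{\rm pc}:=\mathcal D^{1/2}\mathcal K\mathcal D^{1/2},\qquad\mathcal D:=\operatorname{diag}(\delta_1^d\mathbf I,\dots,\delta_L^d\mathbf I).$$

Some of our results require the following assumptions, with constants $\kappa\ge1$ and $0<\mu_0\le\mu<1$.

- **(A1)** Distinct points of $X_\ell$ have distance at least $2\delta_\ell/\kappa$.
- **(A2)** The fill-distance $h_\ell$ of $X_\ell$ in $\Omega$ satisfies $h_\ell\le\kappa\delta_\ell$, and $\mu_0\delta_\ell\le\delta_{\ell+1}\le\mu\delta_\ell$.

Both hold for quasi-uniform sets with $\mu_0h_\ell\le h_{\ell+1}\le\mu h_\ell$ and $\delta_\ell=\eta h_\ell$, for any *overlap parameter* $\eta>0$.

For $\mathbf r\in\mathbb R^{X_\ell}$ we set $|\mathbf r|_\ell:=\delta_\ell^{d/2}\|\mathbf r\|_2$. For a function $F$, the symbol $|F|_\ell$ refers to its values at $X_\ell$. The following lemma is known, cp. [1, Theorem 3.1].

**Lemma 2.1.** *Under (A1), all eigenvalues of $\delta_\ell^d\mathbf K_{\ell,\ell}$ are $\sim1$. Consequently,*
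$$\|w_\ell\|_\ell\sim\delta_\ell^{-d/2}\|\mathbf c_\ell\|_2,\qquad|F|_\ell\sim\|I_\ell F\|_\ell\le\|F\|_{\ell,\Omega}.$$

*Proof.* The row sums of $\delta_\ell^d\mathbf K_{\ell,\ell}$ are bounded by (A1) and the decay of $\Phi$. Conversely, any $\mathbf r$ is interpolated by a sum $y$ of disjoint smooth bumps of radius $\delta_\ell/\kappa$, and $\|y\|_\ell\le C|\mathbf r|_\ell$. Hence $\mathbf r^\intercal\mathbf K_{\ell,\ell}^{-1}\mathbf r=\|I_\ell y\|_\ell^2\le C\delta_\ell^d\|\mathbf r\|_2^2$. ∎

We will repeatedly use Young's inequality in the following form. A block lower triangular matrix whose blocks have norms at most $C\lambda^{\ell-k}$, with $\lambda<1$, has norm at most $C/(1-\lambda)$.

## 3. Condition number of the multiscale system

We start without any assumption on the data sites. Set
$$\mathcal J:=\operatorname{diag}(\mathbf K_{1,1},\dots,\mathbf K_{L,L}),\qquad\mathcal A:=\mathcal J^{-1/2}\mathcal K\mathcal J^{-1/2}.$$

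**Lemma 3.1.** *For every $\mathbf c$, there holds*
$$2\mathbf c^\intercal\mathcal K\mathbf c\ge\mathbf c^\intercal\mathcal J\mathbf c+\|u_L\|_L^2. \tag{3.1}$$
*Equivalently, with $\mathbf z=\mathcal J^{1/2}\mathbf c$,*
$$\|u_L\|_L^2+\|\mathcal A\mathbf z-\mathbf z\|_2^2\le\|\mathcal A\mathbf z\|_2^2. \tag{3.2}$$

*Proof.* By the reproducing property and $u_{\ell-1}=u_\ell-w_\ell$, we have
$$2\mathbf c_\ell^\intercal(\mathcal K\mathbf c)_\ell=2\langle w_\ell,u_\ell\rangle_\ell=\|w_\ell\|_\ell^2+\|u_\ell\|_\ell^2-\|u_{\ell-1}\|_\ell^2 .$$
Summation yields the energy identity
$$2\mathbf c^\intercal\mathcal K\mathbf c=\mathbf c^\intercal\mathcal J\mathbf c+\|u_L\|_L^2+\sum_{\ell=1}^{L-1}\big(\|u_\ell\|_\ell^2-\|u_\ell\|_{\ell+1}^2\big).$$
The last sum is non-negative by (2.1). Expanding the square gives (3.2). ∎

**Theorem 3.2.** *For arbitrary data sites and non-increasing lengthscales, every singular value $\sigma$ of $\mathcal A$ satisfies*
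$$\frac1{2\cos\frac{\pi}{2L+1}}\le\sigma\le\frac1{2\sin\frac{\pi}{4L+2}}.$$
*In particular, $\|\mathcal A^{-1}\|_2<2$ and $\operatorname{cond}_2(\mathcal A)<(4L+2)/\pi$. Both bounds on $\sigma$ are attained if all levels coincide.*

*Proof.* The matrix $\mathcal N:=\mathbf I-\mathcal A^{-1}$ is strictly block lower triangular, so $\mathcal N^L=\mathbf 0$. By (3.2), we have $\|\mathcal N\|_2\le1$. Set $\mathcal R:=(\mathbf I-\mathcal N^\intercal\mathcal N)^{1/2}$ and
$$W\mathbf y:=(\mathcal R\mathbf y,\mathcal R\mathcal N\mathbf y,\dots,\mathcal R\mathcal N^{L-1}\mathbf y).$$
A telescoping sum shows that $W$ is an isometry. Moreover, $W\mathcal N=(\mathbf S\otimes\mathbf I)W$ for the $L\times L$ shift matrix $\mathbf S$ with ones on the superdiagonal. Hence
$$\|\mathcal A^{-1}\mathbf y\|_2=\|((\mathbf I-\mathbf S)\otimes\mathbf I)W\mathbf y\|_2.$$
The singular values of the difference matrix $\mathbf I-\mathbf S$ are $2\sin\frac{(2j-1)\pi}{4L+2}$ for $j=1,\dots,L$, which gives the bounds. Their quotient is at most $\cot\frac\pi{4L+2}<\frac{4L+2}\pi$. If all levels coincide, then $\mathcal A=(\mathbf I-\mathbf S^\intercal)^{-1}\otimes\mathbf I$. ∎

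Only the ordering (2.1) has been used. The theorem therefore holds for any kernel with a positive, integrable Fourier transform that is non-increasing along rays, such as the Gaussian.

To determine the condition number of a given hierarchy, we introduce its *Carleson constant*
$$\mathcal C:=\sup_{z\in\mathbb R^d,\ \rho>0}\ \rho^{-d}\sum_{\ell:\,\delta_\ell\le\rho}\delta_\ell^d\,\#\big(X_\ell\cap B(z,\rho)\big).$$

**Theorem 3.3.** *Under (A1), there holds*
$$\operatorname{cond}_2(\mathcal K_{\rm pc})\sim\mathcal C .$$
*Moreover, $\operatorname{cond}_2(\mathcal T\mathcal K\mathcal T^\intercal)\ge c\,\mathcal C$ for every invertible block diagonal matrix $\mathcal T$. The constants depend only on $d,\theta,\kappa$.*

*Proof.* Lemma 2.1 and Theorem 3.2 give $\|\mathcal K_{\rm pc}^{-1}\|_2\le C$. To bound $\|\mathcal K_{\rm pc}\|_2$, let $P_\delta$ be the Poisson kernel of the upper half-space and set $g_{\ell,x}:=\delta_\ell^{d/2}P_{\delta_\ell}(\cdot-x)$ for $x\in X_\ell$. For $k\le\ell$, the semigroup property and the decay of $\Phi$ yield
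$$\langle g_{\ell,x},g_{k,y}\rangle_{L^2}=(\delta_\ell\delta_k)^{d/2}P_{\delta_\ell+\delta_k}(x-y)\ge c\,(\delta_\ell\delta_k)^{d/2}\Phi_k(x-y).$$
The non-negative matrix $\mathcal K_{\rm pc}$ is thus dominated entrywise by a multiple of the Gramian of the $g_{\ell,x}$.

Carleson's embedding theorem [13, Chapter II, §2] states the following. If a measure on $\mathbb R^d\times(0,\infty)$ gives mass at most $\mathcal C\rho^d$ to every box $B(z,\rho)\times(0,\rho]$, then the integral of $|P_\delta*F(x)|^2$ against it is at most $C\mathcal C\|F\|_{L^2}^2$. We apply this to the point masses $\delta_\ell^d$ located at $(x,\delta_\ell)$, $x\in X_\ell$. This gives $\sum_{\ell,x}\langle g_{\ell,x},F\rangle^2\le C\mathcal C\|F\|_{L^2}^2$, so the Gramian has norm at most $C\mathcal C$.

For the lower bound, fix $z$ and $\rho$. Let $c_{\ell,x}:=\delta_\ell^d$ if $\delta_\ell\le\rho$ and $x\in B(z,\rho)$, and let $c_{\ell,x}:=0$ otherwise. Let $M$ be the sum of these coefficients, which we may assume to be positive. Lemma 2.1 gives $\mathbf c^\intercal\mathcal J\mathbf c\le CM$. Since $\Phi>0$, the integral of $u_L$ over $B(z,2\rho)$ is at least $cM$. By (3.1), (2.1) and the Cauchy–Schwarz inequality,
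$$2\mathbf c^\intercal\mathcal K\mathbf c\ge\|u_L\|_{L^2}^2\ge cM^2\rho^{-d}\ge cM\rho^{-d}\,\mathbf c^\intercal\mathcal J\mathbf c .$$
Now set $\mathcal B:=\mathcal T\mathcal K\mathcal T^\intercal$ and $\mathbf y:=\mathcal T^{-\intercal}\mathbf c$. The diagonal blocks of $\mathcal B$ are symmetric positive definite, and their inverses are the diagonal blocks of $\mathcal B^{-1}$. Their eigenvalues are therefore at least $1/\|\mathcal B^{-1}\|_2$, and
$$\|\mathcal B\|_2\|\mathbf y\|_2^2\ge\mathbf y^\intercal\mathcal B\mathbf y\ge cM\rho^{-d}\sum_\ell\mathbf y_\ell^\intercal\mathcal B_{\ell,\ell}\mathbf y_\ell\ge cM\rho^{-d}\frac{\|\mathbf y\|_2^2}{\|\mathcal B^{-1}\|_2}.$$
Taking the supremum over $z$ and $\rho$ completes the proof. ∎

**Corollary 3.4.** *Assume (A1) and (A2). The constants below may also depend on $\Omega$ and $\delta_1$.*

1. *If $\Omega$ has positive Lebesgue measure, then $\operatorname{cond}_2(\mathcal K_{\rm pc})\sim L$.*
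2. *Suppose that, for some $d'<d$ and all $\delta\le\rho$, every set $\Omega\cap B(z,\rho)$ is covered by $C(\rho/\delta)^{d'}$ balls of radius $\delta$. Then $\operatorname{cond}_2(\mathcal K_{\rm pc})\sim1$.*

*Proof.* By (A1), each level contributes at most a constant to $\mathcal C$. In the first case, take a ball of radius $\max\{\delta_1,\operatorname{diam}\Omega\}$ containing $\Omega$ and use $\delta_\ell^dN_\ell\ge c|\Omega|$. In the second case, level $\ell$ contributes at most $C(\delta_\ell/\rho)^{d-d'}$, and these terms form a geometric series. ∎

Thus the bound on the spectral condition number in [1, Corollary 3.2] holds on compact Lipschitz surfaces, but fails on every domain. By Theorem 3.3, applying samplet transforms and diagonal scalings symmetrically to the individual levels cannot change this.

The unsymmetric scaling $\operatorname{diag}(\delta_\ell^{-s})\mathcal K_{\rm pc}\operatorname{diag}(\delta_\ell^s)$ with $s<0$ is trivially well conditioned, since it damps the bounded blocks of $\mathcal K_{\rm pc}$ and $\mathcal K_{\rm pc}^{-1}$ by $\mu^{|s|(\ell-k)}$. It also discounts the fine levels exponentially. For error control in $L^2$, the relevant scalings are those with $s\ge0$.

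## 4. Consistency error of perturbed systems

Although the condition number grows, the $L^2$-error caused by a perturbation of the system can be bounded independently of $L$.

**Theorem 4.1.** *Let the data sites be arbitrary and the lengthscales non-increasing. Let $\mathbf r_\ell=f|_{X_\ell}$ for some $f\in H^\theta(\mathbb R^d)$. If*
$$\varepsilon:=\|\mathcal J^{-1/2}(\mathcal K-\widehat{\mathcal K})\mathcal J^{-1/2}\|_2<\tfrac12,$$
*then $\widehat{\mathcal K}\widehat{\mathbf c}=\mathbf r$ is uniquely solvable, and the associated function $\widehat u_L$ satisfies*
$$\|u_L-\widehat u_L\|_{L^2(\mathbb R^d)}\le\frac{\varepsilon}{1-2\varepsilon}\|f\|_1 .$$

*Proof.* Solvability follows from $\|\mathcal A^{-1}\|_2<2$. Orthogonality and (2.1) give $\|w_\ell\|_\ell^2+\|f-u_\ell\|_{\ell+1}^2\le\|f-u_{\ell-1}\|_\ell^2$. Summing up, we find that $\mathbf z=\mathcal J^{1/2}\mathbf c$ satisfies $\|\mathbf z\|_2\le\|f\|_1$.

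Let $\widehat{\mathbf z}=\mathcal J^{1/2}\widehat{\mathbf c}$. From $\mathcal K(\widehat{\mathbf c}-\mathbf c)=(\mathcal K-\widehat{\mathcal K})\widehat{\mathbf c}$ we obtain $\|\mathcal A(\widehat{\mathbf z}-\mathbf z)\|_2\le\varepsilon\|\widehat{\mathbf z}\|_2$. Hence $\|\widehat{\mathbf z}\|_2\le\|\mathbf z\|_2/(1-2\varepsilon)$. Now apply (3.2) to $\widehat{\mathbf z}-\mathbf z$ and use (2.1). ∎

Under (A1), we have $\varepsilon\sim\|\mathcal K_{\rm pc}-\widehat{\mathcal K}_{\rm pc}\|_2$. This quantity cannot be replaced by the relative Frobenius error, as is done in [1, Theorem 4.3].

To see this, let $\Omega$ be a domain, assume (A1) and (A2), and let $f|_{X_1}\ne\mathbf 0$. Multiply the single block $\mathbf K_{L,1}$ by $1-\tau$, with $\tau>0$ arbitrarily small. The scaled block has bounded norm and $N_1$ columns, while $\|\mathcal K_{\rm pc}\|_F\ge c\sqrt{N_L}$. So the relative Frobenius error is at most $C\tau\sqrt{N_1/N_L}$. On the other hand, $\widehat w_L-w_L=\tau I_Lw_1$, and $\|I_Lw_1\|_L\sim|w_1|_L$ stays bounded away from zero as $L\to\infty$. Since $\sum_\ell\|w_\ell\|_\ell^2\le\|f\|_1^2$, the relative error of the residual corrections is at least $c\tau$.

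## 5. Samplets across levels

From now on, we consider an infinite hierarchy satisfying (A1) and (A2), and (2.2) refers to its first $L$ levels. Let $\mathcal P_q$ denote the polynomials of total degree at most $q$. We assume that they are locally determined by the data.

- **(A3)** There is $\Lambda\ge1$ such that, for all $\ell$, $x\in X_\ell$ and $p\in\mathcal P_q$,
$$\max_{B(x,\delta_\ell)}|p|\le\Lambda\max_{X_\ell\cap B(x,\Lambda\delta_\ell)}|p|.$$

For $q=0$, this always holds. On a Lipschitz domain it holds for every $q$ once $\delta_1$ is small enough, by local polynomial reproduction [14, Theorem 3.14].

Let $\Omega_\ell$ be the open $\delta_\ell$-neighborhood of $\Omega$. Fix a smooth function $\varphi\ge0$ that equals one on $B(0,\kappa+1)$ and is supported in $B(0,\kappa+2)$. For $\mathbf r\in\mathbb R^{X_\ell}$, let $p_{x,\mathbf r}\in\mathcal P_q$ be the least squares fit of $\mathbf r$ on $X_\ell\cap B(x,\Lambda\delta_\ell)$. On $\Omega_\ell$ we define
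$$Q_\ell\mathbf r:=\frac{\sum_{x\in X_\ell}\varphi((\cdot-x)/\delta_\ell)\,p_{x,\mathbf r}}{\sum_{x\in X_\ell}\varphi((\cdot-x)/\delta_\ell)} .$$
The denominator is at least one, and $Q_\ell$ reproduces $\mathcal P_q$. We write $Q_\ell F$ for $Q_\ell(F|_{X_\ell})$.

Next, fix $m\in\mathbb N$ and call $1,1+m,1+2m,\dots$ the *base levels*. For $\ell\ge2$, let $b(\ell)$ be the largest base level smaller than $\ell$. The *samplet transform across levels* is given by
$$(\mathcal G\mathbf r)_1:=\mathbf r_1,\qquad(\mathcal G\mathbf r)_\ell:=\mathbf r_\ell-(Q_{b(\ell)}\mathbf r_{b(\ell)})|_{X_\ell},\quad\ell\ge2. \tag{5.1}$$
Each row with $\ell\ge2$ is a signed measure on a bounded number of neighboring sites from two levels, and it annihilates samples of $\mathcal P_q$. Unlike the samplets of [7], these measures are not orthonormal. The matrix $\mathcal G$ is square and unit lower triangular, so $\mathcal G$ and $\mathcal G^{-1}$ can both be applied with linear cost.

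For the analysis, set $n:=\max\{q+1,\lceil\theta\rceil\}$ and $R:=2\kappa+\Lambda+3$. For $U$ open and $F\in C^n(U)$, let
$$[F]_{\ell,j,U}^2:=\delta_\ell^d\sum_{x\in X_\ell}\ \max_{j\le|\alpha|\le n}\ \delta_\ell^{2|\alpha|}\sup_{U\cap B(x,R\delta_\ell)}|\partial^\alpha F|^2 .$$
We abbreviate $M_\ell(F):=[F]_{\ell,0,\Omega_\ell}$ and $D_\ell(F,U):=[F]_{\ell,q+1,U}$.

**Lemma 5.1.** *The following estimates hold with constants independent of $m$.*

- *(a) $\|F\|_{\ell,\Omega}\le CM_\ell(F)$.*
- *(b) $M_\ell(Q_\ell\mathbf r)\le C|\mathbf r|_\ell$.*
- *(c) $M_\ell(F-Q_\ell F)\le CD_\ell(F,U)$, if $U$ contains the balls $B(x,R\delta_\ell)$ for all $x\in X_\ell$.*
- *(d) $D_k(F,\Omega_\ell)\le C(\delta_k/\delta_\ell)^{q+1}D_\ell(F,\Omega_\ell)$, if $R\delta_k<\delta_\ell$.*

*Proof.* The patches $\Omega_\ell\cap B(x,(\kappa+1)\delta_\ell)$, $x\in X_\ell$, cover $\Omega_\ell$. By (A1), each patch meets a bounded number of the balls $B(x',R\delta_\ell)$, and conversely. Up to constants, we may therefore take the suprema in $M_\ell$ over the patches.

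For (a), choose $\chi\in C_c^\infty(\Omega_\ell)$ with $\chi=1$ on $\Omega$ and $|\partial^\alpha\chi|\le C\delta_\ell^{-|\alpha|}$. Since $n\ge\theta$,
$$\|\chi F\|_\ell^2\le C\sum_{|\alpha|\le n}\delta_\ell^{2|\alpha|}\|\partial^\alpha(\chi F)\|_{L^2}^2\le CM_\ell(F)^2 .$$

Each least squares fit involves a bounded number of sites. By (A3) and the equivalence of norms on $\mathcal P_q$, we thus have, on the patch around $x$,
$$\delta_\ell^{|\alpha|}|\partial^\alpha Q_\ell\mathbf r|\le C\max_{X_\ell\cap B(x,R\delta_\ell)}|\mathbf r|,\qquad|\alpha|\le n. \tag{5.2}$$
Summation gives (b).

For (c), let $p\in\mathcal P_q$ be the Taylor polynomial of $F$ at $x$, and write $F-Q_\ell F=(F-p)-Q_\ell(F-p)$. Then apply (5.2) and Taylor's theorem on $B(x,R\delta_\ell)$.

For (d), assign to each $x'\in X_k$ a nearest point $x\in X_\ell$. Then $B(x',R\delta_k)\subset B(x,R\delta_\ell)$, and each $x$ is assigned to at most $C(\delta_\ell/\delta_k)^d$ points. Finally, $\delta_k^{|\alpha|}\le(\delta_k/\delta_\ell)^{q+1}\delta_\ell^{|\alpha|}$ for $|\alpha|\ge q+1$. ∎

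In what follows, we set
$$t:=\min\{q+1,\theta\}.$$

**Lemma 5.2.** *For $F\in H^\theta(\mathbb R^d)$, there holds*
$$\|F-Q_\ell F\|_{\ell,\Omega}^2\le C\int|\widehat F(\omega)|^2\min\{1,\delta_\ell\|\omega\|_2\}^{2q+2}(1+\delta_\ell^2\|\omega\|_2^2)^\theta\,d\omega. \tag{5.3}$$
*In particular,*
$$\|F-Q_\ell F\|_{\ell,\Omega}\le C(\delta_\ell/\delta_k)^t\|F\|_{k,\Omega},\qquad k\le\ell. \tag{5.4}$$

*Proof.* Split $F=F_0+F_1$, where $\widehat F_0$ is the restriction of $\widehat F$ to $\{\delta_\ell\|\omega\|_2\le1\}$. Lemma 5.1(a),(b) and Lemma 2.1 give $\|F_1-Q_\ell F_1\|_{\ell,\Omega}\le C\|F_1\|_\ell$. For $F_0$, we use Lemma 5.1(a),(c), the Sobolev embedding on each ball and the bounded overlap of the balls. This gives
$$\|F_0-Q_\ell F_0\|_{\ell,\Omega}^2\le C\sum_{q+1\le|\alpha|\le n+d}\delta_\ell^{2|\alpha|}\|\partial^\alpha F_0\|_{L^2}^2\le C\int|\widehat F_0|^2(\delta_\ell\|\omega\|_2)^{2q+2}d\omega,$$
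and (5.3) follows.

The weight in (5.3) is at most $C(\delta_\ell\|\omega\|_2)^{2t}$ for $\delta_\ell\|\omega\|_2\le1$, and at most $C(\delta_\ell\|\omega\|_2)^{2\theta}$ otherwise. In both cases it is bounded by $C(\delta_\ell/\delta_k)^{2t}(1+\delta_k^2\|\omega\|_2^2)^\theta$. Minimizing over all extensions of $F|_\Omega$ yields (5.4). ∎

We call $a\ge0$ an *order* of the multiscale method if there is a constant $C_a$ such that
$$\|E_\ell\cdots E_kF\|_{\ell,\Omega}\le C_a(\delta_\ell/\delta_k)^a\|F\|_{k,\Omega}\quad\text{for all }k\le\ell\text{ and }F\in H^\theta(\mathbb R^d). \tag{5.5}$$
The *convergence order* $s_*$ is the supremum of all orders.

**Lemma 5.3.** *Under (A1) and (A2), there is an order $a>0$ with $C_a=1$ that depends only on $d,\theta,\kappa,\mu_0,\mu$. In particular, $s_*>0$.*

*Proof.* Let $F$ vanish on $X_\ell$. After replacing $F$ by the minimal extension of $F|_\Omega$, we have $\|F\|_\ell=\|F\|_{\ell,\Omega}$. As $Q_\ell F=0$, this norm is bounded by (5.3) with $q=0$. On the other hand, the inequality $(1-x)^\theta\le1-\min\{1,\theta\}x$ on $[0,1]$ and $\delta_{\ell+1}\le\mu\delta_\ell$ give
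$$(1+\delta_\ell^2\|\omega\|_2^2)^\theta-(1+\delta_{\ell+1}^2\|\omega\|_2^2)^\theta\ge c\min\{1,\delta_\ell\|\omega\|_2\}^2(1+\delta_\ell^2\|\omega\|_2^2)^\theta .$$
Hence $\|F\|_\ell^2-\|F\|_{\ell+1}^2\ge c\|F\|_\ell^2$. So there is $\varrho\in(0,1)$ with
$$\|F\|_{\ell+1,\Omega}\le\varrho\|F\|_{\ell,\Omega}\quad\text{whenever }F|_{X_\ell}=\mathbf 0. \tag{5.6}$$
Each $E_\ell$ is an orthogonal projection onto such functions. Therefore (5.5) holds with $a=\log\varrho/\log\mu_0$. ∎

Larger orders follow from the argument of [15]. Let $\Omega$ be a Lipschitz domain, $\delta_\ell=\eta h_\ell\le1$, and let $h_1$ be small. For $F$ vanishing on $X_\ell$, Stein's extension operator and the sampling inequality $\|F\|_{L^2(\Omega)}\le Ch_\ell^\theta\|F\|_{H^\theta(\Omega)}$ give
$$\|F\|_{\ell+1,\Omega}\le C(h_\ell^\theta+\delta_{\ell+1}^\theta)\|F\|_{H^\theta(\Omega)}\le C_1(\eta^{-\theta}+\mu^\theta)\|F\|_{\ell,\Omega}.$$
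This is (5.6) with $\varrho=C_1(\eta^{-\theta}+\mu^\theta)$. If $\eta\ge1/\mu$ and $\mu_0/\mu$ is fixed, every $a<\theta$ is therefore an order for sufficiently small $\mu$.

## 6. The transformed system and its compression

We apply $\mathcal G$ to (2.2) and scale the result at Sobolev order $s$. This leads to the matrix
$$\mathcal B_s:=\operatorname{diag}(\delta_\ell^{d/2-s}\mathbf I)\,\mathcal G\mathcal K\,\operatorname{diag}(\delta_\ell^{d/2+s}\mathbf I).$$
The case $s=0$ is the scaling of $\mathcal K_{\rm pc}$. With $\mathbf z_\ell:=\delta_\ell^{-d/2-s}\mathbf c_\ell$ and $\mathbf g:=\mathcal G\mathcal K\mathbf c$, Lemma 2.1 shows that
$$\|\mathbf z\|_2^2\sim\sum_\ell\delta_\ell^{-2s}\|w_\ell\|_\ell^2,\qquad\|\mathcal B_s\mathbf z\|_2^2=\sum_\ell\delta_\ell^{-2s}|\mathbf g_\ell|_\ell^2. \tag{6.1}$$

**Theorem 6.1.** *Assume (A1)–(A3) and let $0\le s<t$. There is $m_0$, depending only on $s,d,\theta,q$ and the constants in (A1)–(A3), such that, for every fixed $m\ge m_0$,*
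$$\sup_L\operatorname{cond}_2(\mathcal B_s)<\infty\quad\Longleftrightarrow\quad s<s_* .$$
*In particular, under (A1) and (A2) alone, the choice $q=0$ makes $\mathcal B_0$ uniformly well conditioned, on every bounded set $\Omega$.*

*Proof.* **Step 1: the norm of $\mathcal B_s$.** Let $\mathbf r_j=\mathbf 0$ for $j<k$ and $\mathbf r_j=F|_{X_j}$ for $j\ge k$. We claim that
$$|(\mathcal G\mathbf r)_\ell|_\ell\le C(\delta_\ell/\delta_k)^t\|F\|_{k,\Omega},\qquad\ell\ge k. \tag{6.2}$$
If $\ell=1$ or $b(\ell)<k$, the left-hand side equals $|F|_\ell$ and $\ell-k<m$, so Lemma 2.1 applies. Otherwise it equals $|F-Q_{b(\ell)}F|_\ell$, and we use Lemma 2.1, (5.4) and $\delta_{b(\ell)}\le\mu_0^{-m}\delta_\ell$.

For $F=w_k$, the vector $\mathbf r$ is the $k$-th block column of $\mathcal K$ applied to $\mathbf c_k$. Hence
$$\|(\mathcal B_s)_{\ell,k}\|_2\le C(\delta_\ell/\delta_k)^{t-s}\le C\mu^{(t-s)(\ell-k)}. \tag{6.3}$$
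The diagonal blocks are $\delta_\ell^d\mathbf K_{\ell,\ell}$, so $\|\mathcal B_s\|_2\sim1$. It remains to decide when $\mathcal B_s^{-1}$ is uniformly bounded.

**Step 2: regularity of the predictions.** Let $\mathbf c$ be arbitrary. Set $\mathbf r:=\mathcal K\mathbf c$, $\mathbf g:=\mathcal G\mathbf r$ and $\Gamma:=\sum_\ell\delta_\ell^{-2s}|\mathbf g_\ell|_\ell^2$. For a base level $b\le L$, let
$$V_b:=Q_b\mathbf r_b,\qquad\tau_b:=D_b(V_b,\Omega_b).$$
If $b'=b+m\le L$, then $\mathbf r_{b'}=\mathbf g_{b'}+V_b|_{X_{b'}}$, and therefore
$$V_{b'}-V_b=Q_{b'}\mathbf g_{b'}-(V_b-Q_{b'}V_b).$$
Choose $m_0$ so large that $R\mu^{m_0}<1$. Then $\Omega_b$ contains the balls $B(x,R\delta_{b'})$, $x\in X_{b'}$, and Lemma 5.1(b)–(d) gives
$$M_{b'}(V_{b'}-V_b)\le C|\mathbf g_{b'}|_{b'}+C(\delta_{b'}/\delta_b)^{q+1}\tau_b. \tag{6.4}$$
Since $\tau_{b'}\le M_{b'}(V_{b'}-V_b)+D_{b'}(V_b,\Omega_b)$, another application of Lemma 5.1(d) yields
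$$\delta_{b'}^{-s}\tau_{b'}\le C\delta_{b'}^{-s}|\mathbf g_{b'}|_{b'}+C_0\,\mu^{m(q+1-s)}\,\delta_b^{-s}\tau_b ,$$
where $C_0$ does not depend on $m$. We enlarge $m_0$ so that $C_0\mu^{m_0(q+1-s)}\le1/2$. With $\tau_1\le M_1(V_1)\le C|\mathbf g_1|_1$, Young's inequality gives $\sum_b\delta_b^{-2s}\tau_b^2\le C\Gamma$. By (6.4) and Lemma 5.1(a), we conclude that
$$\sum_b\delta_b^{-2s}\|V_b-V_{b-m}\|_{b,\Omega}^2\le C\Gamma,\qquad V_{1-m}:=0. \tag{6.5}$$

**Step 3: $s<s_*$ is sufficient.** Let $y_\ell\in\mathcal S_\ell$ interpolate $\mathbf g_\ell$, so that $\|y_\ell\|_\ell\le C|\mathbf g_\ell|_\ell$. On $\Omega$, define
$$v_0:=0,\qquad v_1:=y_1,\qquad v_\ell:=V_{b(\ell)}+y_\ell\quad(\ell\ge2).$$
By (5.1), we have $v_\ell|_{X_\ell}=\mathbf r_\ell=u_\ell|_{X_\ell}$. With $y_0:=0$, the increment $\Delta_\ell:=v_\ell-v_{\ell-1}$ equals $y_\ell-y_{\ell-1}$, plus $V_b-V_{b-m}$ if $b=\ell-1$ is a base level. Hence (6.5) implies
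$$\sum_\ell\delta_\ell^{-2s}\|\Delta_\ell\|_{\ell,\Omega}^2\le C\Gamma. \tag{6.6}$$
Set $e_\ell:=v_\ell-u_\ell$. The function $w_\ell$ interpolates $v_\ell-u_{\ell-1}=e_{\ell-1}+\Delta_\ell$ at $X_\ell$. Therefore
$$w_\ell=I_\ell(e_{\ell-1}+\Delta_\ell),\qquad e_\ell=E_\ell(e_{\ell-1}+\Delta_\ell)=\sum_{k\le\ell}E_\ell\cdots E_k\Delta_k .$$
Choose an order $a>s$. Then (5.5) gives
$$\delta_\ell^{-s}\|w_\ell\|_\ell\le C\sum_{k\le\ell}\mu^{(a-s)(\ell-k)}\,\delta_k^{-s}\|\Delta_k\|_{k,\Omega}.$$
Young's inequality, (6.6) and (6.1) now yield $\|\mathbf z\|_2\le C\|\mathcal B_s\mathbf z\|_2$.

**Step 4: $s<s_*$ is necessary.** Assume that $\sup_L\|\mathcal B_s^{-1}\|_2<\infty$, and let $\sigma:=s+\epsilon$ with $0<\epsilon\le(t-s)/4$. By (6.3), the block $(\ell,k)$ of $\mathcal B_\sigma-\mathcal B_s$ has norm at most
$$C(\delta_\ell/\delta_k)^{t-s}\big((\delta_k/\delta_\ell)^\epsilon-1\big)\le C\epsilon\,\mu^{(t-s)(\ell-k)/2}.$$
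For small $\epsilon$, a Neumann series thus shows that $\sup_L\|\mathcal B_\sigma^{-1}\|_2<\infty$.

Now solve (2.2) with the right-hand side from Step 1. Then $w_j=0$ for $j<k$, and
$$e:=E_\ell\cdots E_kF=F-\sum_{j=k}^\ell w_j .$$
By (6.1) with $\sigma$ in place of $s$, (6.2) and $\sigma<t$, we have $\|w_j\|_j\le C(\delta_j/\delta_k)^\sigma\|F\|_{k,\Omega}$. Since $e$ vanishes on $X_\ell$, it equals $e-Q_\ell e$. Applying (5.4) to each summand gives
$$\|e\|_{\ell,\Omega}\le C\Big((\delta_\ell/\delta_k)^t+\sum_{j=k}^\ell(\delta_\ell/\delta_j)^t(\delta_j/\delta_k)^\sigma\Big)\|F\|_{k,\Omega}\le C(\delta_\ell/\delta_k)^\sigma\|F\|_{k,\Omega}.$$
So $\sigma$ is an order, and $s<s_*$.

The last assertion of the theorem follows from Lemma 5.3. ∎

As a first consequence, the residual corrections characterize Sobolev norms in the same way as wavelet coefficients do. Let $H^s(\Omega)$ be the space of restrictions of $H^s(\mathbb R^d)$ to $\Omega$, with the quotient norm. From here on, constants may depend on $\delta_1$.

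**Corollary 6.2.** *Assume (A1)–(A3) and $d/2<s<\min\{t,s_*\}$. Then the residual corrections of any $f\in H^s(\Omega)$ satisfy*
$$\|f\|_{H^s(\Omega)}^2\sim\sum_{\ell=1}^\infty\delta_\ell^{-2s}\|w_\ell\|_\ell^2 .$$

*Proof.* Extend $f$ to $\mathbb R^d$ with the same norm and choose $\theta'\in(d/2,s)$. Lemma 2.1 and (5.3) also hold with $\theta'$ in place of $\theta$. They bound $|\mathbf g_\ell|_\ell=|f-Q_{b(\ell)}f|_\ell$ for $\ell\ge2$, and give $|\mathbf g_1|_1\le C\|f\|_{H^s}$. Because $\theta'<s<q+1$, we have
$$\sum_\ell\delta_\ell^{-2s}\min\{1,\delta_\ell\|\omega\|_2\}^{2q+2}(1+\delta_\ell^2\|\omega\|_2^2)^{\theta'}\le C\|\omega\|_2^{2s}.$$
It follows that $\sum_\ell\delta_\ell^{-2s}|\mathbf g_\ell|_\ell^2\le C\|f\|_{H^s}^2$. Theorem 6.1 and (6.1) then bound the series by $C\|f\|_{H^s}^2$.

Conversely, $0<s<\theta$ implies $\sum_\ell\delta_\ell^{2s}(1+\delta_\ell^2\|\omega\|_2^2)^{-\theta}\le C(1+\|\omega\|_2^2)^{-s}$. By the Cauchy–Schwarz inequality in Fourier space, $u_\ell$ converges in $H^s(\mathbb R^d)$ to some $u$ with $\|u\|_{H^s}^2\le C\sum_\ell\delta_\ell^{-2s}\|w_\ell\|_\ell^2$. The convergence is uniform, $u_\ell=f$ on $X_\ell$, and $h_\ell\to0$. Hence $u=f$ on $\Omega$. ∎

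We finally compress $\mathcal B_s$. Given $\beta>0$ and $\nu\in\mathbb N$, set $\nu_\ell:=\nu(1+L-\ell)$. The matrix $\widehat{\mathcal B}_s$ retains the entry in row $(\ell,x)$ and column $(k,y)$ only if
$$\ell-k\le\nu_\ell\quad\text{and}\quad\|x-y\|_2\le\beta\nu_\ell\delta_k .$$
Each entry is a combination of a bounded number of kernel values. Let $\widehat u_L$ be the function obtained by solving the scaled system with $\widehat{\mathcal B}_s$ in place of $\mathcal B_s$ and the same right-hand side. We count exact arithmetic operations, kernel evaluations and the floor function at unit cost.

**Theorem 6.3.** *Let $\Omega$ be a bounded domain, assume (A1)–(A3), and let $0<s<\min\{t,s_*\}$ and $m\ge m_0$. There are $\beta$, $\nu_0$ and $\lambda\in(0,1)$, independent of $L$, such that the following holds for every $\nu\ge\nu_0$. The matrix $\widehat{\mathcal B}_s$ has $\mathcal O(\nu^{d+1}N_L)$ non-zero entries, its condition number is uniformly bounded, and*
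$$\|u_L-\widehat u_L\|_{L^2(\mathbb R^d)}\le C\lambda^\nu\delta_L^s\|f\|_{H^\theta(\Omega)},\qquad\|f-\widehat u_L\|_{L^2(\Omega)}\le C\delta_L^s\|f\|_{H^\theta(\Omega)} .$$
*Coefficients satisfying these bounds can be computed with cost $\mathcal O(\nu^{d+2}N_L)$.*

*Proof.* Set $\lambda:=\mu^{(t-s)/2}$ and $\mathcal E:=\mathcal B_s-\widehat{\mathcal B}_s$. We first show that
$$\|\mathcal E_{\ell,k}\|_2\le C\lambda^{\nu_\ell+\ell-k}. \tag{6.7}$$
For $\ell-k>\nu_\ell$, this follows from (6.3). Now let $\ell-k\le\nu_\ell$. By (5.2) and the decay of $\Phi$, the entries of $(\mathcal B_0)_{\ell,k}$ are bounded by $C(\delta_\ell/\delta_k)^{d/2}e^{-\|x-y\|_2/(2\delta_k)}$. Owing to (A1), the absolute values of the discarded entries have row sums at most $Ce^{-\beta\nu_\ell/4}(\delta_\ell/\delta_k)^{d/2}$ and column sums at most $Ce^{-\beta\nu_\ell/4}(\delta_k/\delta_\ell)^{d/2}$. Schur's test gives
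$$\|\mathcal E_{\ell,k}\|_2\le C(\delta_k/\delta_\ell)^se^{-\beta\nu_\ell/4}\le C(\mu_0^{-s}e^{-\beta/4})^{\nu_\ell}.$$
Choosing $\beta$ with $\mu_0^{-s}e^{-\beta/4}\le\lambda^2$ proves (6.7).

In particular, $\|\mathcal E\|_2\le C\lambda^\nu$. We choose $\nu_0$ so large that $\|\mathcal E\|_2\|\mathcal B_s^{-1}\|_2\le1/2$ and $\lambda^{\nu_0}\le\mu_0^s/2$. Then $\widehat{\mathcal B}_s$ is uniformly well conditioned, and the two solutions satisfy $\|\widehat{\mathbf z}\|_2\le2\|\mathbf z\|_2$. Moreover, (5.5) with an order $a>s$ gives $\|w_\ell\|_\ell\le C\delta_\ell^a\|f\|_{H^\theta(\Omega)}$, so that $\|\mathbf z\|_2\le C\|f\|_{H^\theta(\Omega)}$.

We have $\widehat{\mathbf z}-\mathbf z=\mathcal B_s^{-1}\mathcal E\widehat{\mathbf z}$. The matrix $\mathcal B_s^{-1}$ is block lower triangular with bounded blocks, and $\|(\mathcal E\widehat{\mathbf z})_k\|_2\le C\lambda^{\nu_k}\|\widehat{\mathbf z}\|_2$ by (6.7). Using (2.1) and $s>0$, we arrive at
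$$\|u_L-\widehat u_L\|_{L^2}\le C\sum_\ell\delta_\ell^s\sum_{k\le\ell}\lambda^{\nu_k}\|\widehat{\mathbf z}\|_2\le C\sum_k\delta_k^s\lambda^{\nu_k}\|\widehat{\mathbf z}\|_2\le C\lambda^\nu\delta_L^s\sum_k2^{k-L}\|\widehat{\mathbf z}\|_2 .$$
This is the first estimate. The second one follows from it and (5.5).

A row on level $\ell$ retains at most $C\nu_\ell^{d+1}$ entries. Since $N_\ell\sim\delta_\ell^{-d}$, we have $N_\ell\le C\mu^{d(L-\ell)}N_L$, and therefore $\sum_\ell N_\ell\nu_\ell^j\le C\nu^jN_L$ for $j=d+1,d+2$. The entries are located by sorting each $X_\ell$ into the cells of a grid of width $\delta_\ell$.

We solve the system by block forward substitution. The truncated diagonal blocks are symmetric, and for large $\nu_0$ they are positive definite with eigenvalues $\sim1$. Hence $\mathcal O(\nu_\ell)$ conjugate gradient steps reduce the relative residual on level $\ell$ to $\lambda^{\nu_\ell}$. Such a residual is equivalent to a rank-one perturbation of the diagonal block of norm at most $C\lambda^{\nu_\ell}$. It thus preserves (6.7) and, after enlarging $\nu_0$, both error estimates. The total cost is $\mathcal O(\sum_\ell N_\ell\nu_\ell^{d+2})=\mathcal O(\nu^{d+2}N_L)$. ∎

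## 7. Conclusion

After normalization by its diagonal blocks, the multiscale Matérn system has a uniformly bounded inverse for arbitrary data sites. For separated sites, its condition number is determined by the Carleson constant of the hierarchy, and it is of order $L$ in the standard setting on a domain. For quasi-uniform hierarchies, vanishing moments across levels remove this growth. Among the Sobolev scalings of order $0\le s<\min\{q+1,\theta\}$, they do so precisely below the convergence order of the method. On a domain, the $\mathcal O(N\log^2N)$ entries and fixed compression accuracy of [1] are then replaced by $\mathcal O(N)$ entries and a compression error that decays with the level.

Three limitations remain. For general parameters, the positive order from Lemma 5.3 may be small, and we have derived orders close to $\theta$ only under the conditions stated after that lemma. The cost bound covers the computation of the coefficients in exact arithmetic, but not the evaluation of the approximant. Finally, we have not tested the scheme numerically.
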